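# An Equivalence between Controllability and the Existence of Smooth Critics with Optimal Greedy Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*—A critic trained by backpropagation through time on its greedy policy need not resemble the optimal cost-to-go function. It only has to produce good actions. We ask whether a smooth critic can produce exactly optimal actions when the optimal cost-to-go function has kinks and the optimal policy is discontinuous.**

**We prove that an infinitely differentiable critic can do so whenever the system is controllable within the look-ahead of the greedy policy. For controllable linear systems this condition is sharp: with any shorter look-ahead, there is a non-empty open set of smooth costs for which no continuously differentiable critic gives optimal actions. For generic costs, nothing lies between these two extremes.**

**We then find the exact price of smoothness for the usual one-step greedy policy. Near the states which cause the obstruction, the best critic with curvature at most $\Lambda$ has mean loss of order $\Lambda^{-3-m/2}$, where $m$ is the action dimension. This rate is attained by a critic with fine ripples. Rounding off the kink is worse by a factor of $\Lambda$.**

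***Index Terms*—Adaptive Dynamic Programming, Greedy Policy, Value-Gradient Learning, Controllability, Function Approximation**

## I. Introduction

Adaptive Dynamic Programming (ADP) seeks actions which minimise the total cost of a trajectory. We consider an agent with state $x_t\in\mathbb R^n$ and action $u_t\in\mathbb R^m$, whose model and cost functions are

$$x_{t+1}=f(x_t,u_t)=a(x_t)+Bu_t,\qquad U_t(x,u)=\ell_t(x)+\tfrac12|u|^2. \tag{1}$$

The trajectory ends at time $N$ with a final cost $\ell_N(x_N)$. The least total cost from state $x$ at time $t$ is the *optimal cost-to-go*, $J_t^*(x)$. A *critic* is a sequence of scalar functions $\widetilde J_t$, and its *greedy policy* chooses an action which minimises

$$\widetilde Q_t(x,u)=U_t(x,u)+\widetilde J_{t+1}(f(x,u)). \tag{2}$$

Fairbank, Alonso and Prokhorov [1] prove that value-gradient learning, VGL(1), with a particular weighting matrix, is backpropagation through time (BPTT) applied to the greedy policy of a smooth critic. Their critic is therefore trained as a parametrisation of a policy. This raises the question of what the parametrisation can express: *is an optimal policy the greedy policy of any smooth critic?*

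The choice $\widetilde J=J^*$ is generally unavailable. When the costs are not convex, $J^*$ has kinks where two trajectories tie. But a greedy policy is found by minimisation, so it can jump even though its critic is smooth, and very different critics can share a greedy policy.

Earlier work mostly proceeds by approximating $J^*$. The argument of [2] bounds the loss of a greedy action by twice the uniform error of the critic. A function with curvature at most $\Lambda$ misses a kink by order $1/\Lambda$, so this route can give no better bound than that. Reference [3] constructs nearly optimal smooth feedback from non-smooth value functions, and [4], [5] obtain faster rates under stability or growth conditions. Reference [6] represents discontinuous policies by minimising continuous functions of $(x,u)$, without the structure (2). The benefits of a longer look-ahead are discussed by [7].

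The closest mathematical results concern systems which can move in every direction. There, the value function is smooth near the interior of optimal trajectories [8], and Hamilton–Jacobi subsolutions can be regularised to class $C^1$ or $C^{1,1}$ [9], [10], also in discrete time [11]. Our existence result, Theorem 1, adapts these ideas. The main contributions are its converse, Theorem 2, and the sharp rates of Theorem 3. To our knowledge both are new. They concern systems with fewer actions than state variables, a feature shared by both neural-network experiments of [1].

In Section II we give definitions and some lemmas about greedy actions. In Section III we determine when a smooth critic can be exactly optimal, and in Section IV we find how much is lost when it cannot. Section V gives an explicit example, and Section VI gives conclusions.

## II. Greedy Policies and Forks

### A. Definitions

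Throughout, "smooth" means $C^\infty$. We assume that $a$ is a smooth diffeomorphism of $\mathbb R^n$, that $B$ has rank $m$, and that every $\ell_t$ is smooth and bounded below. No convexity of $\ell_t$ is assumed. Critics are at least $C^1$ and bounded below, with $\widetilde J_N=\ell_N$. We write $Da$ for the usual Jacobian of $a$.

The *$h$-step greedy policy*, $\pi$, takes the first action of a plan which attains

$$W_t(x_t)=\min_{u_t,\dots,u_{t+h-1}}\Big(\sum_{\tau=t}^{t+h-1}U_\tau(x_\tau,u_\tau)+\widetilde J_{t+h}(x_{t+h})\Big). \tag{3}$$

The case $h=1$ is (2). Plans are cut off at time $N$, so they are automatically optimal when $t+h\ge N$, and we need only consider $t+h<N$.

The *loss* of the greedy action is

$$L_t(x)=U_t(x,\pi_t(x))+J^*_{t+1}\big(f(x,\pi_t(x))\big)-J_t^*(x)\ \ge 0. \tag{4}$$

The excess cost of a trajectory is the sum of its losses. A critic is *perfect* if the loss is zero at every state and time, however ties are broken.

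An optimal action sequence is *non-degenerate* if the Hessian of the total cost with respect to the whole sequence is positive definite. A state is *regular* at time $t$ if it has exactly one optimal sequence, and that sequence is non-degenerate.

### B. Lemmas about Greedy and Optimal Actions

The total cost grows at least quadratically with the actions. Hence minimising sequences exist, and they remain bounded when the start state does.

Along a plan, let $p_\tau$ be the gradient of the remaining cost with respect to $x_\tau$, with the actions held fixed. Then

$$p_\tau=\nabla\ell_\tau(x_\tau)+Da(x_\tau)^Tp_{\tau+1}. \tag{5}$$

The derivative of the cost with respect to $u_\tau$ is $u_\tau+B^Tp_{\tau+1}$, so a minimising plan satisfies

$$u_\tau=-B^Tp_{\tau+1}. \tag{6}$$

These are Pontryagin's conditions. We call any solution of (1), (5) and (6) an *extremal*.

*Lemma 1:* An extremal is determined, smoothly, by its pair $(x_\tau,p_\tau)$ at any one time.

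*Proof:* To go forwards, solve (5) for $p_{\tau+1}$ and then use (6) and (1). To go backwards, use (6), then $x_\tau=a^{-1}(x_{\tau+1}-Bu_\tau)$, and then (5). ∎

*Lemma 2:* $W_t$ is locally Lipschitz. Where it is differentiable, the minimising plan is the extremal starting from $(x,\nabla W_t(x))$, and this extremal satisfies $p_{t+h}=\nabla\widetilde J_{t+h}(x_{t+h})$. The corresponding statements hold for $J_t^*$.

*Proof:* Locally, $W_t$ is a minimum of $C^1$ functions over a compact set of plans. The cost of a fixed minimising plan, as a function of $x$, touches $W_t$ from above. Its gradient $p_t$ therefore equals $\nabla W_t$ wherever the latter exists. ∎

*Lemma 3:* If a state has exactly $k$ optimal sequences, all non-degenerate, then near that state $J_t^*$ is the minimum of $k$ smooth functions.

*Proof:* By the implicit function theorem, each sequence continues smoothly to a locally unique local minimiser. By compactness, every optimal sequence from a sufficiently close state is one of these $k$. ∎

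### C. Forks

A *fork* is a state $\bar x$, at a time $t$, with exactly two optimal sequences, both non-degenerate. Near it we write

$$J_t^*=\min(J^+,J^-),\qquad d=J^+-J^-.$$

The two extremals start from $(\bar x,\nabla J^\pm(\bar x))$, so Lemma 1 gives $\nabla d(\bar x)\ne0$. The fork is *$h$-late* if the two sequences share their first $h$ actions.

When $a(x)=Ax$ is linear, define

$$E_h=\operatorname{range}\,[A^{-1}B,\ A^{-2}B,\ \dots,\ A^{-h}B].$$

If $(A,B)$ is controllable, the least $h$ with $E_h=\mathbb R^n$ is its *controllability index*, $h^*$.

*Lemma 4:* For a linear system, the extremals from $(x,p)$ and $(x,p+\nu)$ share their first $h$ actions if and only if $\nu\perp E_h$. In that case their values of $p_{t+h}$ differ by $(A^{-h})^T\nu$.

*Proof:* If the first $j$ actions agree, then the states agree up to time $t+j$. By (5), the values of $p_{t+j+1}$ differ by $(A^{-j-1})^T\nu$. By (6), the next actions differ by $-(A^{-j-1}B)^T\nu$. Induction on $j$ completes the proof. ∎

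Thus a fork of a linear system is $h$-late exactly when $E_h$ is tangent to the kink $\{d=0\}$ at $\bar x$. We call it *simple* if the quadratic form $\nabla^2d(\bar x)$ is non-singular on $E_h$.

## III. The Relationship of Smooth Critics to Controllability

We first construct perfect critics (Section III-A). We then show that a late fork rules them out (Section III-B), and that generically it is the only obstruction (Section III-C).

### A. Construction of a Perfect Critic

Let $Y_{t+h}$ be the set of states reached at time $t+h$ by optimal trajectories which start anywhere at time $t$.

*Lemma 5:* If every state in every $Y_{t+h}$ is regular, then a smooth perfect critic exists.

*Proof:* First, $Y_{t+h}$ is closed. Along a convergent sequence of its points, the optimal continuations are bounded, and so are the values of $p_{t+h}$. By Lemma 1 the whole trajectories from time $t$ are bounded. A subsequence of them converges, and its limit is optimal because $J_t^*$ is continuous.

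By Lemma 3, $J^*_{t+h}$ is smooth on an open set containing $Y_{t+h}$. Take a smooth $\zeta:\mathbb R^n\to[0,1]$ which is supported in that set and equals 1 near $Y_{t+h}$. Take any smooth $\Psi\ge J^*_{t+h}$, and put

$$\widetilde J_{t+h}=\zeta J^*_{t+h}+(1-\zeta)\Psi.$$

This is smooth, is at least $J^*_{t+h}$ everywhere, and equals it on $Y_{t+h}$. In (3), an optimal plan therefore scores $J_t^*(x_t)$, and any other plan scores strictly more. ∎

*Theorem 1:* Suppose that the map $(u_t,\dots,u_{t+h-1})\mapsto x_{t+h}$ has rank $n$ everywhere, for every $x_t$. Then, for all costs, the $h$-step greedy policy has a smooth perfect critic.

*Proof:* We verify the hypothesis of Lemma 5 by Jacobi's classical argument. Let $\mathbf u$ be the first $h$ actions of an optimal sequence, with cost $c(\mathbf u)$ and end point $y(\mathbf u)$. If $\mathbf v$ is any optimal continuation from this end point, then $(\mathbf u,\mathbf v)$ is optimal. Hence

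$$\nabla c+Dy^Tp_{t+h}=0.$$

Since $Dy^T$ is injective, this determines $p_{t+h}$. By Lemma 1, $\mathbf v$ is unique.

Now let $\delta\mathbf v$ be a null vector of the Hessian of the continuation cost. The Hessian of the whole cost is positive semi-definite, and its quadratic form vanishes at $(0,\delta\mathbf v)$. So $(0,\delta\mathbf v)$ is in its kernel, which means that

$$Dy^T\delta p_{t+h}=0,\qquad \delta u_\tau=-B^T\delta p_{\tau+1}\quad(\tau\ge t+h).$$

Thus $\delta p_{t+h}=0$, and also $\delta x_{t+h}=0$. Whenever $\delta x_\tau=\delta p_\tau=0$, linearising (5) gives $\delta p_{\tau+1}=0$, and then $\delta u_\tau=0$ and $\delta x_{\tau+1}=0$. Hence $\delta\mathbf v=0$. ∎

### B. The Obstruction Caused by a Late Fork

In Sections III-B and III-C the system is linear.

*Lemma 6:* Let $\bar x$ be a simple $h$-late fork at time $t$. For every $C^1$ critic, $L_t>0$ on a set of positive measure in every neighbourhood of $\bar x$.

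*Proof:* Suppose that $L_t=0$ almost everywhere in a ball about $\bar x$. Put $D=W_t-J_t^*$, and fix a non-zero $b\in E_1$. By Lemma 2, (5) and (6), the greedy and optimal actions differ by $-(A^{-1}B)^T\nabla D$ almost everywhere. So $b^T\nabla D=0$ almost everywhere. Since $D$ is Lipschitz, it is constant along every segment in the ball parallel to $b$.

The surface $\{d=0\}$ has $E_h$ in its tangent space at $\bar x$. By simplicity, the derivative of $b^T\nabla d$ in some direction of $E_h$ is non-zero. Therefore $b$ crosses this surface transversally at points arbitrarily close to $\bar x$.

Consequently there are points $x_k^\pm\to\bar x$, with $x_k^+-x_k^-$ parallel to $b$, such that $d(x_k^+)<0<d(x_k^-)$. By translating each pair slightly, we may assume that $D$ is differentiable at $x_k^+$. It is then differentiable at $x_k^-$ too, with the same gradient $\gamma_k$. Hence

$$\nabla W_t(x_k^\pm)=\gamma_k+\nabla J^\pm(x_k^\pm).$$

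The $\gamma_k$ are bounded, so along a subsequence $\gamma_k\to\gamma$. By Lemmas 1 and 2, and the continuity of $\nabla\widetilde J_{t+h}$, both of the extremals starting from $(\bar x,\gamma+\nabla J^\pm(\bar x))$ satisfy

$$p_{t+h}=\nabla\widetilde J_{t+h}(x_{t+h}). \tag{7}$$

Their values of $p_t$ differ by $\nabla d(\bar x)$, which is non-zero and orthogonal to $E_h$. By Lemma 4, they have the same $x_{t+h}$ and different $p_{t+h}$. This contradicts (7). ∎

Only the first action of each plan was assumed to be optimal. So a critic cannot avoid the obstruction by planning wrong later actions which are never executed.

### C. The Equivalence

We give the costs $(\ell_0,\dots,\ell_N)$ the topology of uniform convergence of the functions and their first two derivatives. Let $\mathcal F$ be the set of costs which have a simple $h$-late fork at some state and time.

*Lemma 7:* $\mathcal F$ is open.

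*Proof:* Let $\Pi$ be the orthogonal projection onto $E_h$. At a simple $h$-late fork, the map $x\mapsto(d,\Pi\nabla d)\in\mathbb R\times E_h$ vanishes. Its derivative is onto, since it maps $E_h$ onto $\{0\}\times E_h$, and $\nabla d\ne0$.

Under a small change of costs, the two local minimisers persist and remain the only candidates for optimality near $\bar x$. The functions $J^\pm$ change slightly in $C^2$. So the map still has a nearby zero, which is a simple $h$-late fork. ∎

*Lemma 8:* If some $Y_{t+h}$ contains a state which is not regular, then the costs lie in the closure of $\mathcal F$.

*Proof:* Let $(\bar x_\tau)$ be an optimal trajectory from time $t$ through this state. We make three arbitrarily small changes to the costs.

*Step 1: obtain two optimal sequences which share their first $h$ actions.* If these do not already exist, the continuation is degenerate. As in Theorem 1, the Hessian of the whole cost then has a non-zero null vector $(0,\delta\mathbf v)$.

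Let $q_\tau$ be the second-order Taylor polynomial of $\ell_\tau$ at $\bar x_\tau$, and let $r=|x-\bar x_\tau|$. For $\tau>t$, replace $\ell_\tau$ by

$$\ell_\tau+\chi(r/\rho)(q_\tau-\ell_\tau)+NC_0\rho^3\omega(r/\rho).$$

Here $\chi$ and $\omega$ are smooth with values in $[0,1]$. The function $\chi$ is 1 on $[0,2]$ and 0 on $[3,\infty)$, while $\omega$ is 0 on $[0,1]$ and 1 on $[2,\infty)$. The constant $C_0$ is chosen so that the middle term has magnitude at most $C_0\rho^3$ for all small $\rho$. The change is $O(\rho)$ in $C^2$.

A trajectory from $\bar x_t$ which stays within $2\rho$ of $(\bar x_\tau)$ now costs at least the quadratic Taylor model of its old cost, and so at least the old optimum. For any other trajectory, one of the last terms outweighs all of the middle terms, so its cost does not fall. Finally, moving the actions by a small multiple of $(0,\delta\mathbf v)$ attains the old optimum exactly.

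*Step 2: obtain a fork.* Among pairs of distinct optimal sequences from $\bar x_t$ which share their first $h$ actions, choose one whose states $x_\tau^\pm$ differ at the fewest times. No third optimal trajectory has $x_\tau\in\{x_\tau^+,x_\tau^-\}$ for all $\tau$, since it would give a pair differing at fewer times.

For each $\tau>t$, add to $\ell_\tau$ a small smooth function which vanishes at $x_\tau^\pm$, has positive definite Hessians there, and is positive elsewhere. Exactly two optimal sequences remain. Both are non-degenerate, because $B$ is injective.

*Step 3: make the fork simple.* The matrices $P_\tau^\pm=\nabla^2\ell_\tau(x_\tau^\pm)$ can be varied slightly without changing the values or gradients at $x_\tau^\pm$, and this preserves the fork. The only constraint is that $P_\tau^+=P_\tau^-$ when $x_\tau^+=x_\tau^-$.

Each $\nabla^2J^\pm(\bar x_t)$ is the Hessian of the optimal cost of the linear-quadratic problem with state weights $P_\tau^\pm$. So the determinant of $\nabla^2d(\bar x_t)$ on $E_h$ is a rational function of these matrices. To see that it is not identically zero, set them all to zero except for $P_\tau^+=I$, at one time with $x_\tau^+\ne x_\tau^-$. Then $\nabla^2J^-=0$, and $\nabla^2J^+$ is positive definite because $A$ is invertible. An arbitrarily small variation therefore makes the determinant non-zero. ∎

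*Theorem 2:* Fix a linear system, a horizon $N$ and a look-ahead $h$. For every cost in an open dense set, exactly one of the following holds:

1. There is a $C^\infty$ perfect critic.
2. There is a time at which every $C^1$ critic has positive loss on a set of states of positive measure.

Suppose also that the system is controllable and $N\ge h^*$. If $h\ge h^*$, the first case holds for all costs. If $h<h^*$, the second holds on a non-empty open set of costs.

*Proof:* By Lemma 7, the union of $\mathcal F$ and the complement of its closure is open and dense. On $\mathcal F$, Lemma 6 gives the second case. Outside its closure, Lemmas 8 and 5 give the first.

When $h\ge h^*$, Theorem 1 applies. When $h<h^*$, Section V-A exhibits a member of $\mathcal F$. ∎

### D. Discussion

When $m=n$, Theorem 1 applies to the one-step greedy policy of [1]. The critic we constructed equals $J^*$ near every state visited after the first step. At those states its gradient equals the VGL($\lambda$) target, for every $\lambda$. The kinks do no harm, because optimal trajectories can start on a kink but never arrive at one.

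When $m<n$, an optimal trajectory can arrive at a kink, at a point where the available actions move the state tangentially to it. Lemma 6 shows that the resulting error cannot be removed by any choice of continuously differentiable approximator or training rule.

## IV. The Price of Smoothness

We now take $h=1$ and allow $a$ to be non-linear again. Choose linear coordinates $(s,z)\in\mathbb R^m\times\mathbb R^{n-m}$ for the next state such that $Bu=(u,0)$, and describe the current state by $(\sigma,z)=a(x)$. The agent then chooses $s=\sigma+u$ and cannot alter $z$. Locally, these changes of coordinates affect volumes and curvature bounds only by constant factors.

A 1-late fork is called simple if $\partial^2d/\partial\sigma^2$ is non-singular there. For linear systems this agrees with Section II-C.

Let $\mathcal C(\Lambda)$ be the class of $C^2$ critics with $\|\nabla^2\widetilde J_{t+1}\|\le\Lambda$ everywhere. Let $\mathcal C(\Lambda,M)$ be the subclass for which also $\partial^2\widetilde Q_t/\partial u^2\preceq MI$ everywhere. Rounding off a kink of $J^*$ in the ordinary way creates only large *negative* curvature, so the subclass includes such critics with $M$ fixed.

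*Theorem 3:* Let $K$ be a sufficiently small ball about a simple 1-late fork at time $t$, and fix a sufficiently large $M$. As $\Lambda\to\infty$, the infimum of each loss over each class is bounded above and below by positive constant multiples of the following:

| Class of critics | $\sup_K L_t$ | $\int_K L_t\,dx$ |
|---|---|---|
| $\mathcal C(\Lambda)$ | $\Lambda^{-2}$ | $\Lambda^{-3-m/2}$ |
| $\mathcal C(\Lambda,M)$ | $\Lambda^{-1}$ | $\Lambda^{-2-m/2}$ |

The proof occupies Sections IV-A to IV-C. We drop time subscripts. The positive constants $c$ and $C$ may change from line to line, but do not depend on $\Lambda$ or on the critic.

### A. Local Form of the Problem

Put $V=J^*_{t+1}$, and let $(\bar s,\bar z)$ be the common successor at the fork. It has exactly two optimal continuations. Their Hessians are principal submatrices of the two full Hessians, so they are non-degenerate. By Lemma 3, $V=\min(V^+,V^-)$ nearby, with $V^\pm$ smooth. For a given current state, define

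$$F(s)=\tfrac12|s-\sigma|^2+V(s,z).$$

Define $F^\pm$ and $\widetilde F$ in the same way from $V^\pm$ and $\widetilde J$.

At the fork, the Hessians of $F^\pm$ at $\bar s$ are Schur complements of the full Hessians, and so are positive definite. Also $\bar s$ is the only minimiser of $F$ there. We can therefore fix a closed ball $S$ about $\bar s$, and shrink $K$, so that for all states in $K$:

- $F^\pm$ are uniformly strongly convex on $S$, with minimum values $\hat V^\pm(\sigma,z)$ at smooth minimisers $s^\pm(\sigma,z)$ which stay away from the boundary of $S$;
- with $\hat V=\min(\hat V^+,\hat V^-)$, we have $F(s)-\hat V\ge c(1+|s|^2)$ outside $S$.

Differentiating the minimum values gives

$$d=\hat V^+-\hat V^-,\qquad \partial_\sigma\hat V^\pm=\sigma-s^\pm,\qquad \partial_\sigma d=s^--s^+. \tag{8}$$

Write $s^*$ for the optimal choice and $\tilde s$ for the greedy one. The two properties above imply

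$$L=F(\tilde s)-\hat V\ \ge\ c\min_\pm\big(\hat V^\pm-\hat V+|\tilde s-s^\pm|^2\big). \tag{9}$$

At the fork, $\partial_\sigma d=0$, so $\partial_zd\ne0$. By simplicity, $(d,\partial_\sigma d)$ is a submersion there, and its components can be used as $m+1$ local coordinates. Hence, for any fixed $C$,

$$Z_\delta=\{x\in K:\ |d|+|\partial_\sigma d|^2\le C\delta\}\quad\text{has volume }O(\delta^{1+m/2}). \tag{10}$$

### B. Upper Bounds

Let $g=V^+-V^-$ and let $\delta>0$ be small. We define two critics near $(\bar s,\bar z)$. Outside the region under consideration, a fixed smooth cut-off joins each to a large constant. Both critics are at least $V-\delta$ before the cut-off, so the lower bound on $F$ outside $S$ keeps $\tilde s$ inside $S$.

*The rounded critic.* Let $k$ be smooth and concave, with $k(r)=\min(r,0)$ for $|r|\ge1$. Put

$$\widetilde J=V^-+\delta\,k(g/\delta). \tag{11}$$

Its Hessian has norm $O(1/\delta)$ and is bounded above independently of $\delta$. Since $V-\delta\le\widetilde J\le V$, we have $L\le\delta$. Moreover $L=0$ unless $|g(\tilde s,z)|\le\delta$. In that case both $F^\pm(\tilde s)\le\hat V+2\delta$, so $|d|\le2\delta$ and $|\tilde s-s^\pm|^2\le C\delta$. By (8), the state lies in $Z_\delta$.

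*The rippled critic.* Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,-1]$ and equal to 1 on $[1,\infty)$. With $s_1$ the first component of $s$, put

$$\widetilde J=\theta V^++(1-\theta)V^-,\qquad \theta=\vartheta\Big(2\cos\frac{s_1}{\delta}-\frac g\delta\Big). \tag{12}$$

Then $\widetilde J\ge V$, with equality where $|g|\ge3\delta$. Where $|g|\le3\delta$, we have $\nabla\theta=O(\delta^{-1})$ and $\nabla^2\theta=O(\delta^{-2})$. Since $\widetilde J=V^-+\theta g$, its Hessian again has norm $O(1/\delta)$.

Suppose that $d\ge0$, so that $s^-$ is optimal. The other case is symmetric. Choose $s'$ within $\pi\delta$ of $s^-$ with $\cos(s_1'/\delta)=-1$. Then $F^-(s')\le\hat V+C\delta^2$, and so

$$g(s',z)=F^+(s')-F^-(s')\ge d-C\delta^2\ge-\delta.$$

Thus $\theta=0$ at $s'$, and

$$L\le\widetilde F(\tilde s)-\hat V\le\widetilde F(s')-\hat V=F^-(s')-\hat V\le C\delta^2.$$

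If $g(s^-,z)\ge3\delta$, the same comparison with $s^-$ in place of $s'$ gives $L=0$. Otherwise

$$3\delta>g(s^-,z)=F^+(s^-)-\hat V^-\ge d+c|s^+-s^-|^2,$$

and the state lies in $Z_\delta$.

Taking $\delta=C/\Lambda$ and using (10) proves all four upper bounds.

### C. Lower Bounds

We compare the critic on four small patches beside the fork. They are chosen so that the unknown critic cancels from the comparison, while the size of the kink does not.

*Step 1: choose the patches.* Write $z=(z_1,z')$, with $\partial d/\partial z_1\ne0$ at the fork. The component $z'$ is absent if $n=m+1$. For each $z'$ in a small ball, the implicit function theorem gives a point $(\sigma,z_1)$ at which $d=0$ and $\partial_\sigma d=0$. Fix $z'$, measure $\sigma$ and $z_1$ from this point, and write $z$ for $z_1$. All constants below are uniform in $z'$.

For $\sigma=O(\kappa)$ and $z=O(\kappa^2)$,

$$d=\beta z+\tfrac12\sigma^TH\sigma+O(\kappa^3),$$

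with $\beta\ne0$ and $H$ non-singular. By exchanging the labels $\pm$ and reversing $z$ if necessary, we may assume that $H$ has a negative eigenvalue and that $\beta>0$. Choose a vector $v$ and $r>0$ such that

$$|\tfrac12\sigma^TH\sigma|\le\beta/2\ \text{ for }|\sigma|\le r,\qquad \tfrac12\sigma^TH\sigma\le-3\beta\ \text{ for }|\sigma-v|\le r.$$

Let $P_0$ and $P_1$ be the balls of radius $r\kappa$ about $0$ and $\kappa v$, and let $T_\pm=\pm[\kappa^2,2\kappa^2]$. For small $\kappa$, we have $|d|\ge c\kappa^2$ on the four patches $P_i\times T_\pm$. The branch $-$ is optimal on $P_0\times T_+$, and the branch $+$ is optimal on the other three.

All four patches lie in

$$R=\{|\sigma|\le(|v|+r)\kappa,\ |z|\le2\kappa^2\}.$$

Write $\langle\cdot\rangle$ for the average over $R$, and put $\eta^2=\langle L\rangle$.

*Step 2: bound the action error.* On $R$, (8) gives $|s^+-s^-|\le C\kappa$. So by (9),

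$$|\tilde s-s^*|\le C\sqrt L+C\kappa\,\mathbf 1\{|d|\le CL\}.$$

For any $w>0$, the fraction of $R$ on which $|d|\le w$ is at most $Cw/\kappa^2$, because $\partial_zd\ge\beta/2$. The fraction on which $CL>w$ is at most $C\eta^2/w$. Optimising over $w$ shows that the indicator has average at most $C\eta/\kappa$. On the patches, the indicator can be non-zero only if $\kappa^2\le CL$. Hence

$$\langle|\tilde s-s^*|\rangle\le C\eta,\qquad\text{and}\qquad |\tilde s-s^*|^2\le CL\ \text{ on the patches}. \tag{13}$$

*Step 3: compare patches at the same height.* Let $D=\min_s\widetilde F-\hat V$. This is Lipschitz, and as in Lemma 2, almost everywhere

$$\partial_\sigma D=s^*-\tilde s,\qquad \partial_zD=\partial_z\widetilde J(\tilde s,z)-\partial_z\hat V. \tag{14}$$

Take smooth probability densities $\chi_\pm$, supported in $T_\pm$, with $\chi_\pm\le C\kappa^{-2}$ and $|\chi_\pm'|\le C\kappa^{-4}$. For a probability density $\phi\le C\kappa^{-m}$ on $P_0$ or $P_1$, and $\chi=\chi_\pm$, define

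$$I(\phi,\chi)=\iint\partial_zD\,\phi(\sigma)\chi(z)\,d\sigma\,dz=-\iint D\,\phi(\sigma)\chi'(z)\,d\sigma\,dz.$$

Apply the $L^1$ Poincaré inequality in $\sigma$ on each cross-section of $R$. By (13) and (14), any two such densities satisfy

$$|I(\phi_1,\chi)-I(\phi_2,\chi)|\le C\kappa^{-1}\langle|\partial_\sigma D|\rangle\le C\eta/\kappa. \tag{15}$$

*Step 4: evaluate one patch.* Put $\psi(s)=\partial_z\widetilde J(s,0)$. We claim that on a patch whose optimal branch is $\pm$,

$$I(\phi,\chi)=\int\psi\big(s^\pm(\sigma,0)\big)\phi(\sigma)\,d\sigma-\partial_z\hat V^\pm(0,0)+O(\mathcal E+\Lambda\kappa^2+\kappa), \tag{16}$$

where $\mathcal E=\Lambda\eta$ for $\mathcal C(\Lambda)$, and $\mathcal E=\eta+\eta^2/\kappa^2$ for $\mathcal C(\Lambda,M)$.

For either class,

$$\partial_z\widetilde J(s^\pm(\sigma,z),z)=\psi(s^\pm(\sigma,0))+O(\Lambda\kappa^2),\qquad \partial_z\hat V^\pm=\partial_z\hat V^\pm(0,0)+O(\kappa).$$

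So it suffices to show that replacing $\tilde s$ by $s^\pm$ in the formula (14) for $\partial_zD$ changes $I$ by $O(\mathcal E)$. For the first class, the integrand changes by at most $C\Lambda|\tilde s-s^\pm|\phi\chi$, and (13) applies.

For the second class, $\nabla^2\widetilde F\preceq MI$ and $\tilde s$ is a global minimiser of $\widetilde F$. Taylor's inequality at $\tilde s$, and then a gradient step of size $1/M$ from $s^\pm$, give

$$0\le\widetilde F(s^\pm)-\widetilde F(\tilde s)\le\tfrac M2|s^\pm-\tilde s|^2,\qquad |\nabla\widetilde F(s^\pm)|\le M|s^\pm-\tilde s|.$$

By the first inequality and (13), replacing $D$ by $D^\circ=\widetilde F(s^\pm)-\hat V^\pm$ in the second expression for $I$ changes it by $O(\eta^2/\kappa^2)$. Now

$$\partial_zD^\circ=\partial_z\widetilde J(s^\pm,z)-\partial_z\hat V^\pm+\nabla\widetilde F(s^\pm)^T\partial_zs^\pm.$$

By the second inequality, the last term contributes $O(\eta)$. This proves (16).

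*Step 5: cancel the critic.* The maps $\sigma\mapsto s^\pm(\sigma,0)$ are local diffeomorphisms, with Jacobians $(\nabla^2F^\pm)^{-1}$. They have the same value $s_0$ at $\sigma=0$. Let $\mu$ be the uniform distribution on a ball of radius $c\kappa$ about $s_0$, small enough that both preimages lie in $P_0$. Let $\phi^\pm$ be the densities which these maps carry to $\mu$, and let $\phi^\circ$ be uniform on $P_1$. Consider

$$\Sigma=\big[I(\phi^+,\chi_-)-I(\phi^\circ,\chi_-)\big]-\big[I(\phi^-,\chi_+)-I(\phi^\circ,\chi_+)\big].$$

By (15), $|\Sigma|\le C\eta/\kappa$. In (16), the two $\phi^\circ$ terms use the same branch, so their main parts cancel. The other two terms each contain $\int\psi\,d\mu$, which also cancels. What remains is $-\partial_zd(0,0)=-\beta$. Therefore

$$\beta\le C\big(\eta/\kappa+\mathcal E+\Lambda\kappa^2+\kappa\big).$$

Choose $\kappa^2=\varepsilon/\Lambda$, with $\varepsilon$ a sufficiently small constant. For large $\Lambda$ we obtain $\eta/\kappa+\mathcal E\ge c$, and hence

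$$\langle L\rangle\ge c\Lambda^{-2}\ \text{ on }\mathcal C(\Lambda),\qquad \langle L\rangle\ge c\Lambda^{-1}\ \text{ on }\mathcal C(\Lambda,M).$$

These give the lower bounds on $\sup_KL$. The volume of $R$ is of order $\kappa^{m+2}$, which is of order $\Lambda^{-1-m/2}$. Integrating over $z'$ gives the lower bounds on $\int_KL$, and completes the proof of Theorem 3. ∎

### D. Discussion

The ripples in (12) show each branch of the cost-to-go function on alternate stripes. The greedy minimisation can select the better branch by changing its action by $O(\delta)$, at a cost of only $O(\delta^2)$. The second row of Theorem 3 shows that this rate cannot be reached while the curvature of $\widetilde Q$ in the action stays bounded above.

The lower bounds do not depend on the number of weights. For example, a network $\sum_ic_i\tanh(w_i^Tx+b_i)$ has curvature at most $\sum_i|c_i||w_i|^2$. Near a simple 1-late fork it therefore satisfies

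$$\int_KL_t\,dx\ \ge\ c\Big(1+\sum_i|c_i||w_i|^2\Big)^{-3-m/2},$$

whatever its width. Any training method which drives this loss to zero must drive that sum to infinity.

## V. Example Analytical Problem

### A. A Late Fork for Every Insufficient Look-Ahead

Let $(A,B)$ be controllable, with $h<h^*\le N$, and let $\ell_t=0$ for $t<N$. Then

$$y:=A^{-N}x_N=x_0+G\mathbf u,\qquad G=[A^{-1}B,\dots,A^{-N}B],$$

where $\mathbf u$ is the whole action sequence. Since $G$ has rank $n$, we can choose state coordinates in which $GG^T=I$.

Take a unit vector $e\perp E_h$, and write $y=y_\perp+y_ee$ with $y_\perp\perp e$. Define

$$P(y)=(y_e^2-1)^2+|y_\perp|^2(2+y_e+y_e^2),\qquad \ell_N(A^Ny)=P(y)-\tfrac12|y|^2.$$

This final cost is a quartic polynomial which is bounded below. From $x_0=0$ the total cost is

$$\tfrac12|\mathbf u-G^TG\mathbf u|^2+P(G\mathbf u).$$

It has exactly two minimisers, $\mathbf u=\pm G^Te$, and both are non-degenerate. So the origin is a fork.

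For a general start state, $J_0^*(x)=\tfrac12|x|^2+\min_y\big(P(y)-x^Ty\big)$. Hence

$$\nabla J^\pm(0)=\mp e,\qquad \nabla^2J^\pm(0)=I-\big(\nabla^2P(\pm e)\big)^{-1}.$$

Thus $\nabla d(0)=-2e\perp E_h$, and the fork is $h$-late. The Hessians $\nabla^2P(\pm e)$ are block diagonal, and on $e^\perp$ they equal $8I$ and $4I$ respectively. So $\nabla^2d(0)=I/8$ on $e^\perp\supseteq E_h$, and the fork is simple. This supplies the example needed for Theorem 2.

### B. A Vertical Spacecraft

Consider a simplified form of the spacecraft in [1], with unit time step, no gravity and a quadratic fuel cost. Its state is a height $q$ and a velocity $v$, and

$$f((q,v),u)=(q+v,\ v+u).$$

Here $m=1$ and $h^*=2$. Take $N=2$. Writing $y_1=q$ and $y_2=v-q$ at the final state, the construction above gives

$$\ell_2=(y_2^2-1)^2-\tfrac12y_2^2+y_1^2\big(\tfrac32+y_2+y_2^2\big).$$

From rest at the origin, the total cost is

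$$(u_1^2-1)^2+u_0^2(2+u_1+u_1^2).$$

The optimal behaviour is to coast for one step, and then to thrust either up or down.

Let the start state be uniformly distributed on a small ball about the origin. The last greedy action uses the true final cost, so the whole excess cost is $L_0$. By Lemma 6, no $C^1$ critic with a one-step greedy policy attains the optimal expected cost. By Theorem 3, the least expected excess cost at curvature $\Lambda$ is of order $\Lambda^{-7/2}$, whereas the rounded critic (11) gives $\Lambda^{-5/2}$.

With a two-step look-ahead, Theorem 1 gives this spacecraft a smooth perfect critic for every horizon and all costs of the form (1).

## VI. Conclusions

We have shown that a smooth critic can represent a discontinuous optimal policy exactly, provided that the greedy look-ahead is long enough to steer the state in every direction. For controllable linear systems the required look-ahead is exactly the controllability index. Below it, a generic problem either has a $C^\infty$ perfect critic or has no $C^1$ perfect critic. For the one-step greedy policy we have found the sharp loss caused by a simple late fork, and shown that rounding off the optimal cost-to-go function does not attain it.

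These results concern what a critic can represent, and they assume a quadratic action cost and a constant input matrix. The rates are local to a fork. We have not determined the rates for $1<h<h^*$, or whether gradient descent finds rippled critics in practice.
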